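# On the failure of Monte Carlo at low noise in rank-one matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica computations for rank-one matrix estimation indicate that the glassy states of the hard phase survive a little beyond the threshold of approximate message passing (AMP). This suggests that Monte Carlo needs slightly less noise than AMP. We prove that lowering the noise need not help.

Take a centered prior with finitely many atoms. Generically, the atom closest to the origin is unique and nonzero. In that case, at every sufficiently small noise $\Delta$, the single-site Gibbs sampler of the Bayes posterior, started anywhere with small overlap with the signal, keeps a small overlap for $\exp(cN/\Delta)$ steps.

For simulated annealing at small noise we find a sharp criterion, given by an explicit number $\Gamma$ attached to the prior. If $\Gamma<1$, every cooling schedule needs exponential time. If $\Gamma>1$, a fixed temperature with polynomially many restarts succeeds. For two unequal communities there is a range of sizes where annealing fails at small noise although there is no hard phase.

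For more unequal communities the robust ensemble, updated one site at a time in all replicas, also fails at small noise. For very unequal ones the posterior has a free energy well at zero overlap at every noise level.

## I. Introduction

Message passing and Monte Carlo are the two standard ways of exploring a posterior measure. Simulations on community detection once suggested that they have the same threshold [2].

Antenucci, Franz, Urbani and Zdeborová [1] questioned this. For the Rademacher–Bernoulli prior of density $\rho=0.08$, their replica analysis finds glassy states down to noise $0.90\rho^2$, while AMP succeeds below $0.98\rho^2$. They proposed that these states hamper sampling, and asked whether methods such as the robust ensemble [3] can match AMP. Physics studies of other models support this picture [4,5]. In it, the failure of Monte Carlo is a remnant of the hard phase and ends at a lower, positive noise level.

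Rigorous lower bounds in easy phases are known for tensor PCA and for signals whose sparsity scales with the dimension [6,7]; see also [8]. They start the chain from a specially chosen law that depends on the data. Natural starts are harder to treat, as discussed in [9]. The closest results we know concern the planted clique from the empty start [10] and specially built regression problems [11].

For spiked matrices with a fixed prior, recent results on natural starts are positive. They concern Ising spins at high temperature [12,13] and spherical spins [14].

We ask how far the gap proposed in [1] can extend, and find that it can extend to zero noise. It can also be present when there is no hard phase. To our knowledge, these are the first exponential lower bounds for the Bayes-optimal Gibbs sampler in the easy phase of this model that hold for a fixed prior and every uninformative start.

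The mechanism is simple. As long as a configuration does not explain the data, the likelihood penalizes its norm. The spins therefore fall onto the atom closest to the origin. If that atom is unique and nonzero, they freeze there and stop responding to the signal. A similar collapse into a single community is known for mean-field variational inference [15]. We show that it traps the exact sampler, and we determine when temperature can prevent it.

Sections II and III define the model and the algorithms, and Section IV states the results. Section V proves the static results and Section VI the dynamical ones. Section VII discusses their limits.

## II. Model

The prior $P$ has finitely many atoms, mean zero and variance one. The signal $x^0\in\mathbb R^N$ has independent entries of law $P$. We observe

$$Y_{ij}=\frac{x_i^0x_j^0}{\sqrt N}+\sqrt{N\Delta}\,W_{ij},\qquad i<j,$$

where $W$ is symmetric, with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it.

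We take $N\to\infty$ with $P$ and $\Delta$ fixed. "With high probability" (w.h.p.) refers to $x^0$ and $W$. In particular, $\|W\|\le3$ w.h.p. Constants $C,c>0$ and those in $O(\cdot)$ depend only on $P$ unless stated otherwise.

The overlap and the self-overlap of a configuration are

$$m(x)=\frac1N\sum_i x_ix_i^0,\qquad q(x)=\frac1N\sum_i x_i^2 .$$

A configuration chosen independently of the data has overlap of order $N^{-1/2}$.

Call $P$ *one-sided* if $|v|$ is minimized by a single atom $v_*$, and $v_*\ne0$. Among centered priors with a given number of atoms, these form an open dense set.

Our main example describes two communities, of relative sizes $p<1/2$ and $1-p$ [16,17]:

$$P_p=p\,\delta_b+(1-p)\,\delta_{-a},\qquad a=\sqrt{\frac p{1-p}},\quad b=\frac1a .$$

This prior is one-sided, with $v_*=-a$. We write

$$\ell=\log\frac{1-p}p,\qquad D=(a+b)^2=\frac1{p(1-p)} .$$

## III. Bayesian inference, message passing and Monte Carlo

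The log-likelihood and the tempered posterior are

$$H(x)=\frac1\Delta\sum_{i<j}\Big(\frac{Y_{ij}x_ix_j}{\sqrt N}-\frac{x_i^2x_j^2}{2N}\Big),\qquad \pi_\beta(x)\propto P^{\otimes N}(x)\,e^{\beta H(x)} .$$

The Bayes posterior is $\pi_1$. A *heat-bath step* picks a uniform site and resamples it from its conditional law under $\pi_\beta$. The *Gibbs sampler* repeats this step at $\beta=1$. A *cooling schedule* uses a nondecreasing sequence $\beta_t\ge0$, which may depend on the data and on the past.

The *robust ensemble* [3] has $y$ replicas and a reference configuration $\tilde x$, with weight

$$\prod_{\alpha=1}^y\pi_{\beta_\alpha}(x^\alpha)\,e^{-\gamma_\alpha d_H(x^\alpha,\tilde x)} .$$

Here $d_H$ is the Hamming distance and $\beta_\alpha,\gamma_\alpha\ge0$. One step picks a uniform site and resamples its $y+1$ spins jointly.

To describe AMP, let $F(\gamma)=1-\mathrm{mmse}(\gamma)$. Here $\mathrm{mmse}(\gamma)$ is the least mean squared error for estimating $v\sim P$ from $\sqrt\gamma\,v+\mathcal N(0,1)$. We use two known results.

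- The optimal error per entry of $x^0(x^0)^T$ tends to $1-(\Delta\gamma)^2$, where $\gamma\ge0$ maximizes $\int_0^\gamma(F(s)-\Delta s)\,ds$, provided the maximizer is unique [16,18].
- For $\Delta<1$, AMP with spectral initialization attains the same expression with $\gamma$ the smallest positive solution of $F(\gamma)=\Delta\gamma$ [19].

For $\Delta\ge1$ the AMP error is the trivial value 1. The *hard phase* is the set of $\Delta$ at which the AMP error exceeds the optimal one. For every prior, the AMP error vanishes as $\Delta\to0$.

## IV. Summary of main results

**Theorem 1 (Gibbs sampler).** *Let $P$ be one-sided. There are $C,\delta_0>0$ such that the following holds w.h.p. whenever $\delta\le\delta_0$ and $\Delta\le\delta^2/C$. From every start with $|m|\le\delta$, with probability tending to one, the Gibbs sampler keeps $|m|\le C\delta$ for $\exp(\delta N/(C\Delta))$ steps.*

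The lower bound grows as the noise decreases.

To treat other temperatures, let $P_{h,t}(v)\propto P(v)e^{tv-hv^2/2}$. Let $Q(h)$ and $V(h)$ be the second moment and the variance of $P_{h,0}$. Define

$$\Gamma=\sup_{h>0}\frac{h\,V(h)}{Q(h)} .$$

This number is finite exactly when $P$ is one-sided. In that case $V$ decays exponentially and $Q\ge v_*^2$. Otherwise $V/Q$ has a positive limit as $h\to\infty$.

**Theorem 2 (simulated annealing).**

*(a) Let $\Gamma<1$. There are $C,\delta_0>0$ such that the following holds w.h.p. whenever $\delta\le\delta_0$ and $\Delta\le\delta^2/C$. For every start with $|m|\le\delta$ and every cooling schedule, the probability that $|m|$ exceeds $C\delta$ within $e^{cN}$ steps is at most $e^{-cN}$. Here $c=c(P,\delta)>0$.*

*(b) Let $1<\Gamma\le\infty$. There are $h,\kappa,\delta,C,\Delta_0>0$ such that the following holds w.h.p. whenever $\Delta\le\Delta_0$. The heat-bath chain at $\beta=\kappa\Delta$, started from $P_{h,0}^{\otimes N}$, reaches $|m|\ge\delta$ within $CN\log N$ steps with probability at least $N^{-C}$.*

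In case (b), polynomially many restarts reach an overlap that does not depend on $\Delta$. In case (a), even $e^{o(N)}$ restarts do not.

For two communities, substituting $s=h(b^2-a^2)/2$ gives

$$\Gamma(P_p)=\frac1{1-2p}\,\max_{s>0}\frac{s}{\cosh s+\cosh\ell} .$$

This increases from $0$ to $\infty$ on $0<p<1/2$, so it equals one at a unique $p_c$. Numerically, $p_c\approx0.298$. The inequality $\cosh s>1+s^2/2$ gives

$$\Gamma(P_p)<\frac{\sqrt{p(1-p)}}{1-2p},$$

which proves $\Gamma<1$ whenever $p(1-p)\le1/5$.

**Proposition 3 (no hard phase).** *If $p(1-p)\ge1/6$, then $F$ is strictly concave, and $P_p$ has no hard phase.*

The value $1/6$, corresponding to $p\approx0.211$, is the known tricritical point [16,17]. Thus for $\frac12-\frac1{\sqrt{12}}\le p<p_c$, for instance $p=1/4$, AMP is optimal at every noise level while every cooling schedule fails at small noise.

**Theorem 4 (robust ensemble).** *Let $P=P_p$ with $p<\frac12-\frac1e\approx0.132$. There are $C,\delta_0>0$ such that the following holds w.h.p. whenever $\delta\le\delta_0$ and $\Delta\le\delta^2/C$, with $c=c(p,\delta)>0$.*

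*Start $y\le e^{cN}$ replicas and the reference anywhere with $|m|\le\delta$. Use the joint site updates of Section III, and let all $\beta_\alpha,\gamma_\alpha\ge0$ change at every step, as arbitrary functions of the data and the past. Then the probability that any of the $y+1$ configurations has $|m|>4\delta$ within $e^{cN}$ steps is at most $e^{-cN}$.*

For this dynamics, the question of [1] about the robust ensemble therefore has a negative answer in general.

The next result covers all noise levels, including those near the AMP threshold.

**Theorem 5 (a metastable branch that never ends).** *Let $P=P_p$ with $p\le10^{-3}$. For every $\Delta>0$ and $0<\delta\le\Delta/(6D)$ there is $c=c(p,\Delta,\delta)>0$ such that, w.h.p.,*

$$\pi_1(\delta\le|m|\le2\delta)\le e^{-cN}\,\pi_1(|m|<\delta).$$

By the usual bottleneck bound, any single-site chain that preserves $\pi_1$ and starts from $\pi_1(\,\cdot\mid|m|<\delta)$ needs exponential time to leave that set.

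Finally, consider the sparse block model of [2], with edge probabilities $\frac dN(1+\epsilon x_i^0x_j^0)$ and fixed $d,\epsilon$. Put $\Delta=1/(d\epsilon^2)$, so that the Kesten–Stigum threshold is $\Delta=1$, and let $H$ be the log-likelihood of the graph.

**Corollary 6.** *Theorems 1, 2(a) and 4 hold for this model, with the condition $\Delta\le\delta^2/C$ replaced by $\Delta+\epsilon^2\le\delta^2/C$.*

## V. The static picture for two communities

### A. The replica symmetric solution

We prove Proposition 3. Let $s$ be half the posterior log-odds in the scalar channel. Put $s_0=-\ell/2$ and $\tau=D\gamma/4$, and let $\varphi_\tau$ be the $\mathcal N(0,\tau)$ density.

Given the input, $s$ is Gaussian with mean $s_0\pm\tau$ and variance $\tau$. Its unconditional density is therefore

$$e^{-\tau/2}\,\varphi_\tau(s-s_0)\,\frac{\cosh s}{\cosh s_0} .$$

The posterior variance is $\frac D4\operatorname{sech}^2s$. Hence the mmse is a positive multiple of $e^{-\tau/2}(\operatorname{sech}*\varphi_\tau)(s_0)$.

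Each derivative in $\tau$ acts on the kernel as $(\partial_s^2-1)/2$. So $\mathrm{mmse}''$ has the sign of $(\psi*\varphi_\tau)(s_0)$, where

$$\psi=3\operatorname{sech}^5-2\operatorname{sech}^3 .$$

By symmetry we may replace $s_0$ by $|s_0|$. Since $\operatorname{sech}^2s_0=4p(1-p)\ge2/3$, we have $s_0\le s_*$, where $s_*$ is the positive zero of $\psi$.

A Gaussian is a mixture of uniform laws on centered intervals. It therefore suffices to show that $\int_{s_0-T}^{s_0+T}\psi$ is nonnegative for all $T$ and positive for $T>s_0$.

*Case $T>s_0$.* The function $\Psi(s)=\int_0^s\psi$ first increases and then decreases to $\pi/16$, so it is positive for $s>0$. The integral equals $\Psi(T+s_0)+\Psi(T-s_0)>0$.

*Case $T\le s_0$.* We show that $\psi(s_0-t)+\psi(s_0+t)\ge0$ for $0\le t\le s_0$. With $w=\operatorname{sech}^2s$,

$$\psi=w^{3/2}(3w-2),\qquad \psi''=w^{3/2}(-18+99w-90w^2).$$

The minimum of $\psi$ is at $w=2/5$ and exceeds $-0.21$. For $w\ge4/5$ we have $\psi>0.28$. This settles the case $w(s_0-t)\ge4/5$.

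Otherwise both points lie in the half-line $\{s\ge0:w\le4/5\}$. There $\psi$ lies above its tangent at $s_*$, because it is convex for $2/5\le w\le4/5$ and increasing beyond. The sum is thus at least $2\psi'(s_*)(s_0-s_*)\ge0$.

So $F$ is strictly concave, with $F(0)=0$ and $F'(0)=1$. The equation $F(\gamma)=\Delta\gamma$ has one positive solution if $\Delta<1$ and none otherwise. The two errors of Section III coincide. ∎

### B. The metastable branch

We prove Theorem 5. Up to a term bounded uniformly in $N$,

$$H=\frac{Nm^2}{2\Delta}+H_0,\qquad H_0=\frac{x^TWx}{2\sqrt\Delta}-\frac{Nq^2}{4\Delta} .$$

Let $\nu\propto P^{\otimes N}e^{H_0}$. This measure is independent of $x^0$. Let $r$ be the fraction of spins equal to $b$, and put $r_1=\Delta/(2D)$.

*Step 1: $\nu(r\ge r_1)\le e^{-r_1N}$ w.h.p.* Let $w(x)=\nu(x)/\nu(-a\mathbf 1)$ and $\mathcal E=(q^2-a^4)/(4\Delta)$. Since $q=a^2+(b^2-a^2)r$,

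$$q^2-a^4=2(1-a^4)\,r+D(D-4)\,r^2 .$$

We have $w(x)\le e^{G-N\mathcal E}$, where $G$ is a centered Gaussian of variance

$$\frac1{N\Delta}\sum_{i<j}(x_ix_j-a^2)^2\le\frac N{2\Delta}\big(q^2-a^4+4a^3(a+b)r\big)\le4N\mathcal E .$$

Hence $\mathbb E\,w^{1/4}\le e^{-N\mathcal E/8}$. For $r\ge r_1$,

$$\frac{\mathcal E}r\ge\frac{0.4}\Delta+\frac{D-4}8\ge8\log\frac{e^2}{r_1} .$$

The last step uses $0.4/\Delta\ge8\log(e/(20\Delta))$, and $(D-4)/8\ge8\log(40eD)$ for $D\ge1000$.

At most $(e/r)^{rN}$ configurations have a given $r$. By subadditivity of the fourth root,

$$\mathbb E\Big(\sum_{x:\,r\ge r_1}w(x)\Big)^{1/4}\le Ne^{-r_1N} .$$

Markov's inequality gives the claim.

*Step 2: averaging over the signal.* W.h.p., uniformly in $x$, we have $m=m'+o(1)$ with

$$m'=\frac{a+b}N\sum_{i:\,x_i=b}x_i^0 .$$

For fixed $x$ with $r\le r_1$, and $t\le r_1$, Bernstein's inequality gives

$$\mathbb P(|m'|\ge t)\le2\exp\Big(-\frac{Nt^2}{2D(r_1+t/3)}\Big)\le2e^{-3Nt^2/(4\Delta)} .$$

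The variable $m'$ takes at most $N+1$ values, and $3\delta\le r_1$. Therefore

$$\mathbb E_{x^0}\,\nu\big[e^{Nm'^2/(2\Delta)};\ r\le r_1,\ \delta/2\le|m'|\le3\delta\big]\le2(N+1)\,e^{-N\delta^2/(16\Delta)} .$$

By Step 1, configurations with $r\ge r_1$ and $|m|\le2\delta$ contribute at most $e^{-r_1N+2\delta^2N/\Delta}\le e^{-r_1N/2}$ to $\nu[e^{Nm^2/(2\Delta)}]$.

So the shell $\delta\le|m|\le2\delta$ has exponentially small weight w.h.p. The set $|m|<\delta$ has weight at least $\nu(|m|<\delta)$, which tends to one in probability because $\mathbb E_{x^0}m^2\le b^2/N$. ∎

## VI. The dynamics at low noise

### A. Estimates that are uniform in the temperature

The lower bounds use only a deterministic property of the data. Write

$$H(x)=\text{const}+\frac1\Delta\sum_{i<j}\Big[\frac{x_i^0x_j^0x_ix_j-x_i^2x_j^2/2}N+E_{ij}(x_i,x_j)\Big].$$

For $\eta\ge\sqrt\Delta$, call the data *$\eta$-regular* if two conditions hold:

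- the empirical law of $x^0$ is within $\eta$ of $P$ in total variation;
- for all atoms $v,v'$, the symmetric matrix $E(v,v')$ satisfies $\|E(v,v')\|_{\infty\to1}\le\eta N$.

In the Gaussian model $E(v,v')=\sqrt\Delta\,vv'\,W$, so the data are $C\sqrt\Delta$-regular w.h.p.

In the block model, let $A$ be the adjacency matrix and $\tilde A=A-\mathbb E[A\mid x^0]$. Expanding the logarithms gives

$$E_{ij}(v,v')=\Delta\,\tilde A_{ij}\log(1+\epsilon vv')+O(|\epsilon|/N)+O_{d,\epsilon}(A_{ij}/N+N^{-2}).$$

Our assumptions force $d\ge1$. Bernstein's inequality and a union bound over pairs of sign vectors then give $\|\tilde A\|_{\infty\to1}\le CN\sqrt d$ w.h.p., as in [20]. So the graph is $C(\sqrt\Delta+|\epsilon|)$-regular.

We prove Theorems 1, 2(a) and 4 for $\eta$-regular data with $\eta\le\delta/C$. This also proves Corollary 6.

Put $\kappa=\beta/\Delta$. At a site with $x_i^0=u$, the heat-bath law is proportional to

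$$P(v)\exp\{\kappa[umv-qv^2/2+e_i(v)]\}. \tag{1}$$

With $\bar e_i=\max_v|e_i(v)|$, regularity gives, for every configuration,

$$\frac1N\sum_i\bar e_i\le C\eta,\qquad \frac{\Delta H}N=\text{const}+\frac{m^2}2-\frac{q^2}4+O(\eta). \tag{2}$$

We write $\mathcal Df$ for $N$ times the expected change of $f$ in one step.

**Lemma 7.** *Let $P$ be one-sided. There is $\delta_1>0$ such that, for $|m|\le\delta_1$ and uniformly in $\kappa\ge0$, the law (1) is within $C\bar e_i$ of $P_{\kappa q,\kappa um}$ in total variation. Moreover,*

$$\mathcal Dm=(\kappa V(\kappa q)-1)\,m+O(m^2+\eta),\qquad \mathcal Dq=Q(\kappa q)-q+O(|m|+\eta),$$

*and $q\mapsto\kappa V(\kappa q)$ is Lipschitz on $q\ge v_*^2$, uniformly in $\kappa$.*

*Proof.* The cost of an atom $v\ne v_*$ relative to $v_*$ is

$$k(v)=\tfrac12q(v^2-v_*^2)-um(v-v_*).$$

Every configuration has $q\ge v_*^2>0$. So for small $\delta_1$, all costs are at least some $g>0$.

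The law is a smooth function of the numbers $e^{-\kappa k(v)}\in[0,1]$, since its normalization is at least $P(v_*)$. For $k\ge g/2$, the first two derivatives of $e^{-\kappa k}$ in $k$ are bounded uniformly in $\kappa$.

The errors shift each cost by at most $2\bar e_i$. This proves the first claim when $\bar e_i\le g/4$, and the claim is trivial otherwise. It also shows that $P_{\kappa q,\kappa um}$ has uniformly bounded first and second derivatives in $(m,q)$.

The remaining claims follow by expanding at $m=0$, averaging over sites with (2), and using that $P$ has mean zero and variance one. ∎

We also need a standard drift estimate [21].

**Lemma 8.** *Let $z_1<z_2$, and let $Z_t$ be adapted, with $Z_0\le z_1$ and $Z_{t+1}\le Z_t+\xi_t$, where $|\xi_t|\le B/N$. Suppose that, before a stopping time, $\xi_t$ has conditional mean at most $-c_0/N$ whenever $z_1\le Z_t\le z_2$. Then the probability that the stopped process exceeds $z_2$ within $e^{cN}$ steps is at most $e^{-cN}$ for large $N$. Here $c>0$ depends only on $B$, $c_0$ and $z_2-z_1$.*

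*Proof.* We may assume $c_0\le B$. Put $\theta=c_0/B^2$. Inside the band, the conditional mean of $e^{\theta N\xi_t}$ is at most $1-\theta c_0+\theta^2B^2=1$. A step from below the band ends with $e^{\theta NZ}\le e^{\theta Nz_1+1}$.

Stop also when $z_2$ is exceeded. Then $\mathbb E\,e^{\theta NZ_T}\le(1+eT)\,e^{\theta Nz_1}$, and Markov's inequality finishes the proof. ∎

### B. Collapse of the Gibbs sampler

We prove Theorem 1. Let $n$ be the fraction of spins different from $v_*$.

At $\kappa=1/\Delta$ and $|m|\le\delta_1$, the law $P_{\kappa q,\kappa um}$ gives the other atoms total mass at most $Ce^{-g/\Delta}\le C\eta$. By Lemma 7,

$$\mathcal Dm=-m+O(\eta),\qquad \mathcal Dn=-n+O(\eta).$$

Lemma 8, applied to $\pm m$, keeps $|m|\le2\delta$ for an exponential time. For a suitable $C_1$, we have $\mathcal Dn\le-\eta$ while $n\ge C_1\eta$. By Azuma's inequality, with probability tending to one the chain reaches a configuration $x$ with $n\le C_1\eta$ within $2N/\eta$ steps.

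Every configuration satisfies

$$cn\le q-v_*^2\le Cn,\qquad |m|\le C(n+\eta).$$

Let $S$ be the set of configurations with $n=\lceil\delta N\rceil/N$. By (2), for $x'\in S$,

$$\frac\Delta N\big(H(x')-H(x)\big)\le-c\delta+C\delta^2+C\eta\le-\frac{c\delta}2 .$$

The prior contributes a factor at most $e^{CN}$. Since $\Delta\le\delta/C$, we get $\pi_1(S)/\pi_1(x)\le e^{-c\delta N/(4\Delta)}$.

By stationarity, this ratio bounds the probability that the chain started at $x$ is in $S$ at any given time. A union bound shows that it avoids $S$ for $e^{c\delta N/(8\Delta)}$ steps, with probability tending to one. During that time $n\le\delta$, and hence $|m|\le C\delta$. ∎

### C. Cooling when $\Gamma<1$

We prove Theorem 2(a). Since $\Gamma$ is finite, $P$ is one-sided.

The function $Q$ is nonincreasing. So $q=Q(\kappa q)$ has a unique solution $q_\kappa$, which is nonincreasing in $\kappa$. Taking $h=\kappa q_\kappa$ gives

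$$\kappa V(\kappa q_\kappa)=\frac{hV(h)}{Q(h)}\le\Gamma .$$

Write $\sigma=q-q_\kappa$. Lemma 7 and the monotonicity of $Q$ give

$$\kappa V(\kappa q)\le\Gamma+C_2|\sigma|,\qquad \sigma\,(Q(\kappa q)-q)\le-\sigma^2 . \tag{3}$$

The overlap can grow while $q$ lags behind $q_\kappa$. To control this, set $K=2C_2$ and $\tau=(1-\Gamma)/K$, and define

$$Z=m^2e^{K\Theta},\qquad \Theta=\sqrt{\sigma^2+\tau^2}+q_\kappa .$$

At fixed $q$, the quantity $\Theta$ is nondecreasing in $q_\kappa$. So cooling can only decrease $Z$.

At fixed $\kappa$, combine Lemma 7 with (3) and the inequality $\sigma^2/\sqrt{\sigma^2+\tau^2}\ge|\sigma|-\tau$. This gives

$$\begin{aligned}e^{-K\Theta}\,\mathcal DZ&\le2m^2(\Gamma-1+C_2|\sigma|)+Km^2(\tau-|\sigma|)+C(|m|^3+\eta|m|+1/N)\\&=-(1-\Gamma)\,m^2+C(|m|^3+\eta|m|+1/N).\end{aligned}$$

There is a constant $\Lambda$ with $1\le e^{K\Theta}\le\Lambda^2$. Initially $Z\le\Lambda^2\delta^2$.

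On the band $\Lambda^2\delta^2\le Z\le4\Lambda^2\delta^2$ we have $\delta\le|m|\le2\Lambda\delta$. There $\mathcal DZ\le-(1-\Gamma)\delta^2/2$, provided $\delta$ and $\eta/\delta$ are small. Lemma 8 then keeps $|m|\le2\Lambda\delta$. ∎

### D. Escape when $\Gamma>1$

We prove Theorem 2(b). Choose $h$ with $hV(h)/Q(h)=1+2\lambda$, where $\lambda>0$. Put $\kappa=h/Q(h)$, so that $q_\kappa=Q(h)$. Since $\kappa$ is now fixed, the update laws are smooth in their fields for any prior.

We take $\delta$ small, $K$ large and $\Delta\le\delta^2$ small. Let $\omega=\sqrt{\log N/N}$, and fix $W$ with $\|W\|\le3$.

The initial overlap is much smaller than the uniform error $O(\sqrt\Delta)$, so we need a finer estimate. We compare with the *null chain*, in which the term containing $x^0$ is deleted from every update. Its trajectory is independent of $x^0$.

*Step 1: the drift.* Let $\phi_i(x)$ be the mean of the null update at site $i$, minus the mean of $P_{\kappa q,0}$. Then

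$$|\phi_i|\le C\big(\sqrt\Delta\,|(Wx)_i|+1/N\big),\qquad \sum_i\phi_i^2\le C\Delta N .$$

Put $\zeta=\frac1N\sum_ix_i^0\phi_i$. W.h.p. the empirical mean of $x^0$ is $O(\omega)$, and its empirical second moment is $1+o(1)$. Expanding the true update in the deleted term then gives

$$\mathcal Dm=\big(\kappa V(\kappa q)-1+O(\sqrt\Delta+|m|)\big)\,m+\zeta+O(\omega). \tag{4}$$

We also have $\mathcal Dq=Q(\kappa q)-q+O(\sqrt\Delta+|m|)$. By Lemma 8, $|q-q_\kappa|\le C\delta$ until $|m|$ reaches $\delta$, during the first $N^2$ steps, except with exponentially small probability. The coefficient of $m$ in (4) then lies in $[\lambda,3\lambda]$.

*Step 2: the term $\zeta$.* Let $L_t$ be the likelihood ratio of the true trajectory to the null one up to time $t$, given $x^0$.

Under the null law, averaged over $x^0$, Hoeffding's inequality gives $\mathbb E_0\,e^{cN\zeta_t^2/\Delta}\le2$. Under the true law, therefore,

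$$\mathbb E\big[e^{cN\zeta_t^2/\Delta}/L_t\big]\le2 .$$

Each true update is an exponential tilt of the null update, of size $O(|m|+1/N)$. Hence

$$L_t\exp\Big(-C\sum_{s<t}(m_s^2+N^{-2})\Big)$$

is a supermartingale under the true law.

Apply Markov's inequality to both quantities. For any $J\ge1$, except with probability $3N^{2-J}$,

$$\zeta_t^2\le C\Delta\Big(\frac1N\sum_{s<t}m_s^2+J\omega^2\Big)\qquad\text{for all }t<N^2 . \tag{5}$$

W.h.p. over $x^0$, the conditional probability that (5) fails is at most $N^{3-J}$.

*Step 3: growth.* By the moderate deviation lower bound for bounded independent sums, the start has $m_0\ge K\omega$ with probability at least $N^{-C_3K^2}$. Take $J=C_3K^2+5$, so that the failure of (5) is negligible in comparison.

Split time into windows of $\lfloor N/(10\lambda)\rfloor$ steps. Given the start, Azuma's inequality bounds the martingale part of $m$ by $C\omega$ within every window before time $N^2$, with probability tending to one.

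Let $\mu_j$ be the overlap at the beginning of window $j$. We claim that, until $m$ reaches $\delta$, it stays in $[\mu_j/2,2\mu_j]$ during window $j$, and $\mu_{j+1}\ge1.02\,\mu_j$.

Suppose this holds up to the current step. The sum in (5) is then dominated by a geometric series, and $K\omega\le\mu_j$. So $|\zeta_t|\le C\sqrt\Delta\,\mu_j$. For small $\Delta$ and large $K$, equation (4) gives

$$\lambda\mu_j/4\le\mathcal Dm\le7\lambda\mu_j .$$

Over a full window the drift adds between $(1/40-o(1))\mu_j$ and $0.7\mu_j$. The martingale part is at most $C\mu_j/K$. This proves the claim by induction, and $m$ reaches $\delta$ within $O(\log N)$ windows. ∎

### E. The robust ensemble

We prove Theorem 4. Stop the chain when some replica has $|m_\alpha|>2\delta$.

Consider a site with $x_i^0=u$. Without coupling, replica $\alpha$ would take the value $b$ with odds $z_\alpha=e^{-f_\alpha}$, where

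$$f_\alpha=\ell+\kappa_\alpha\big(k_\alpha(u)+O(\bar e_{\alpha,i})\big),\qquad k_\alpha(u)=(a+b)\Big[\frac{b-a}2\,q_\alpha-um_\alpha\Big].$$

As in Lemma 7, $k_\alpha\ge g>0$. Define

$$U_\gamma(f)=-\log\frac{e^{-\gamma}+e^{-f}}{1+e^{-\gamma-f}}=2\operatorname{artanh}\Big(\tanh\frac\gamma2\,\tanh\frac f2\Big).$$

Summing over the other spins at the site, replica $\alpha$ takes the value $b$ with probability $R_\alpha=1/(1+e^{\Phi_\alpha})$, where

$$\Phi_\alpha=f_\alpha+U_{\gamma_\alpha}\Big(\sum_{\alpha'\ne\alpha}U_{\gamma_{\alpha'}}(f_{\alpha'})\Big).$$

A superscript $\circ$ will denote the value with all errors $\bar e$ removed.

*Step 1: the noise is small, uniformly in $y$.* Let $U$ be odd, nondecreasing, and concave on $[0,\infty)$. For $f\ge0$ and real $t$,

$$|U(f(1+t))-U(f)|\le2|t|\,U(f). \tag{6}$$

For $t\ge-1$ this follows from concavity. For $t<-1$, use $|U(f(1+t))|\le|t|\,U(f)$.

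Now $f_\alpha=f_\alpha^\circ(1+t_\alpha)$ with $|t_\alpha|\le C\bar e_{\alpha,i}$. Apply (6) to the inner functions $U_\gamma$, then to the outer one, and finally to $\frac12\tanh(\Phi/2)=\frac12-R$. We obtain

$$|R_\alpha-R_\alpha^\circ|\le|t_\alpha|+4\sum_{\alpha'\ne\alpha}w_{\alpha'}|t_{\alpha'}| .$$

The weights $w_{\alpha'}\propto U_{\gamma_{\alpha'}}(f^\circ_{\alpha'})$ sum to at most one, and they depend on the site only through $u$. By (2), the error averaged over sites is $O(\eta)$.

Since $(a+b)pb=(a+b)(1-p)a=1$, it follows that

$$\mathcal Dm_\alpha=R_\alpha^\circ(b)-R_\alpha^\circ(-a)-m_\alpha+O(\eta). \tag{7}$$

*Step 2: coupling does not amplify the response.* The argument is in the spirit of the Lee–Yang theorem. Write $e^{-\Phi_\alpha}=z_\alpha G(z)$.

The function $G$ is built by products and composition from the maps

$$z\mapsto\frac{e^{-\gamma}+z}{1+e^{-\gamma}z}.$$

So it is analytic and bounded by one on the unit polydisc.

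The noiseless odds lie in $[0,a^2]^y$, and $a^2\le1/3$. Around a point of this cube, restrict $G$ to a complex line in a direction of sup-norm one. The restriction is analytic on a disc of radius $2/3$, so the Schwarz–Pick lemma bounds its derivative by $\frac32(1-G^2)$.

The derivative of $z_\alpha G$ in that direction is therefore at most

$$G+\tfrac12(1-G^2)\le1$$

in absolute value. Hence $R_\alpha$ is 1-Lipschitz on the cube for the sup-norm.

*Step 3: contraction.* We have $z_\alpha^\circ(u)=a^2e^{-\kappa_\alpha k_\alpha(u)}$. Use $\kappa e^{-\kappa k}\le1/(ek)$, together with $q_\alpha\ge a^2$ and $(b-a)/(a+b)=1-2p$. Then

$$|z_\alpha^\circ(b)-z_\alpha^\circ(-a)|\le\frac{a^2(a+b)^2\,|m_\alpha|}{e\,\min_uk_\alpha(u)}\le\Big(\frac2{e(1-2p)}+O(\delta)\Big)|m_\alpha| .$$

Because $p<\frac12-\frac1e$, the last factor is at most some $\vartheta<1$ for small $\delta$. By (7) and Step 2,

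$$|\mathcal Dm_\alpha+m_\alpha|\le2\vartheta\delta+C\eta .$$

Apply Lemma 8 to each of $\pm m_\alpha$, on the band $[(1+\vartheta)\delta,2\delta]$, and take a union bound over the replicas.

The reference has odds $\exp(-\sum_\alpha U_{\gamma_\alpha}(f_\alpha))$. Step 1 applies to it unchanged, and Step 2 applies with Lipschitz constant $3/2$. Its overlap $\tilde m$ thus satisfies $|\mathcal D\tilde m+\tilde m|\le3\delta+C\eta$, and Lemma 8 keeps $|\tilde m|\le4\delta$. ∎

## VII. Conclusion

The gap between Monte Carlo and AMP proposed in [1] can be as large as possible. For generic centered finite priors, there is no positive noise level below which the Gibbs sampler succeeds from an uninformative start. For two unequal communities, cooling and coupled replicas can fail as well, and the uninformative branch can be metastable at every noise level.

The low-noise trap comes from the noiseless part of the likelihood, and it can occur without a hard phase. Glassiness inherited from the hard phase is therefore not the only obstacle to sampling.

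Our results have the following limits.

- The bounds for arbitrary uninformative starts require small noise. Near the AMP threshold we have only Theorem 5, which concerns a start in equilibrium inside the well.
- The Rademacher–Bernoulli prior of [1] is not one-sided, although arbitrarily small perturbations of it are. We do not settle the behavior of its Gibbs sampler from a random start.
- The lower bounds concern the configurations visited under the stated updates. They do not cover exchange moves that conserve the community sizes, or estimators that post-process the trajectory as in [9].
- The case $\Gamma=1$ is open, and we do not expect the constants $\frac12-\frac1e$ and $10^{-3}$ to be sharp.

For $p=1/4$, the continuous transition suggests that the Gibbs sampler works just below $\Delta=1$, while Theorem 1 shows that it fails at small $\Delta$. Proving the first statement would show that adding noise to the data can turn exponential running time into polynomial running time.
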